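\documentclass[12pt,leqno,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[width=6.5in,height=8.8in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}^m}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\pn}{\mathcal{P}_n}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\db}{\overline{\partial}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\title[A converse to Bergman kernel asymptotics]{A converse to the Bergman kernel asymptotics\\ for varying weights with two-sided curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Bergman function of polynomials on $\C$ with varying weights $e^{-2n\varphi_n}$, on an open subset of the bulk where the complex Hessians of $\varphi_n$ are uniformly bounded and uniformly positive. We bound the $L^1$-error of its first order asymptotics from below by the mean square oscillation of the Hessian at scale $n^{-1/2}$, up to $O(1/n)$. We then show that the asymptotics holds locally uniformly if and only if the oscillation of the Monge-Amp\`ere density at this scale tends to zero locally uniformly. The main step is a Liouville theorem for weights, with the same Hessian bounds on all of $\C$, whose Bergman and Monge-Amp\`ere measures coincide.
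\end{abstract}

\maketitle

\section{Introduction}

Let $\epsilon>0$ and let $\varphi_n:\C\to\mathbb{R}$ be continuous weights with $\varphi_n(z)\geq(1+\epsilon)\log|z|$ for large $|z|$. For $n>m/\epsilon$ the space $\pn$ of polynomials of degree at most $n$ lies in $L^2(e^{-2n\varphi_n}dV)$, where $dV$ is Lebesgue measure. We write $K_n$ for its reproducing kernel and put
$$B_n(z):=K_n(z,z)e^{-2n\varphi_n(z)},\qquad \rho_n(z,w):=\frac{K_n(z,w)}{\sqrt{K_n(z,z)K_n(w,w)}}.$$
Thus $B_n$ is the \emph{Bergman function} and $\rho_n$ is the correlation function of the Gaussian random polynomial in $\pn$. Let $\varphi_n^e$ be the largest plurisubharmonic (psh) minorant of $\varphi_n$ which is at most $\log^+|z|+O(1)$. We set
$$g_n:=2\Big(\frac{\partial^2\varphi_n}{\partial z_j\partial\overline z_l}\Big),\qquad \mu_n:=\pi^{-m}\det g_n,$$
so that $\mu_n$ is the density usually denoted by $\det(dd^c\varphi_n)$. Our standing hypothesis is that for a fixed bounded open set $U$, a constant $\Lambda\geq1$ and all $n$,
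\begin{equation}\label{H}
\varphi_n\in\mathscr{C}^2(U),\qquad \varphi_n=\varphi_n^e\ \text{ on } U,\qquad \Lambda^{-1}I\leq g_n\leq\Lambda I\ \text{ on } U.
\end{equation}
This note determines when one has the first order asymptotics
\begin{equation}\label{tian}
\frac{n^{-m}B_n}{\mu_n}\to1\quad\text{locally uniformly on } U.
\end{equation}

For a single weight, (\ref{tian}) goes back to Tian \cite{Tian} in the line bundle setting and to Berman \cite{Berman} for polynomials. Bayraktar \cite[Theorem 2.1]{Bay} proved it for varying weights which satisfy (\ref{H}), are bounded in $\mathscr{C}^1$ on a large ball, and have third derivatives of size $o(\sqrt n/\log^3n)$ there. From this he derived a Gaussian scaling limit for $\rho_n$ and a central limit theorem for random zeros. For sequences of line bundles, a theorem of Coman, Ma and Marinescu \cite{CMM} requires, in the present scaling, third derivatives of size $o(\sqrt n)$. More recently, B{\l}ocki and Darvas \cite{BD} bounded the Bergman metric from both sides using curvature bounds alone.

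These conditions for (\ref{tian}) are sufficient ones. To see how far they can be relaxed, one needs a lower bound for the error which is valid for every weight. The difficulty is that $B_n$ and $\mu_n$ may both oscillate at scale $n^{-1/2}$. No asymptotic expansion is then available, and a priori the two oscillations could match. Let $g_n^\circ(z)$ be the mean of $g_n$ over the ball $\BB(z,n^{-1/2})$, and let $\omega_n(z)^2$ be the mean of $|g_n-g_n^\circ(z)|^2$ over the same ball.

\begin{thm}\label{lower}
Assume (\ref{H}), and let $K\subset V\Subset U$ with $K$ compact and $V$ open. There are $C,c>0$, depending only on $m,\Lambda,K,V$, such that for all large $n$
\begin{align}
\int_V|n^{-m}B_n-\mu_n|\,dV&\geq c\int_K\omega_n^2\,dV-\frac Cn,\label{low}\\
\int_K|n^{-m}B_n-\mu_n|\,dV&\leq C\int_V\omega_n\,dV+Ce^{-c\sqrt n}.\label{up}
\end{align}
In particular, $n^{-m}B_n-\mu_n\to0$ in $L^1_{loc}(U)$ if and only if $\omega_n\to0$ in $L^1_{loc}(U)$.
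\end{thm}

Neither power of $\omega_n$ can be improved, and the order of the term $C/n$ is optimal (Example \ref{ex}). For uniform convergence, the exact condition involves only the determinant of the Hessian.

\begin{thm}\label{iff}
Assume (\ref{H}). Then (\ref{tian}) holds if and only if
\begin{equation}\label{osc}
\sup_{|w-z|\leq n^{-1/2}}|\mu_n(w)-\mu_n(z)|\to0\quad\text{locally uniformly for } z\in U.
\end{equation}
In this case, locally uniformly for $z\in U$ and $u\in\C$, we have $\omega_n(z)\to0$ and
\begin{equation}\label{gauss}
\Big|\rho_n\Big(z,z+\frac u{\sqrt n}\Big)\Big|^2-\exp\Big(-\sum_{j,l}g_n^\circ(z)_{j\bar l}\,u_j\overline u_l\Big)\to0.
\end{equation}
\end{thm}

Thus hypotheses (1) and (2) of \cite[Theorem 2.1]{Bay} can be replaced by (\ref{osc}), and by nothing weaker. Moreover, under (\ref{H}) the diagonal asymptotics alone forces the Gaussian scaling limit. We do not claim that (\ref{osc}) is necessary for the central limit theorem of \cite{Bay}.

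The necessity of (\ref{osc}) rests on a rigidity theorem. Let $\A_\Lambda$ be the class of continuous $\phi:\C\to\mathbb{R}$ whose distributional complex Hessian $g=(\phi_{j\bar l})$ satisfies $\Lambda^{-1}I\leq g\leq\Lambda I$. Let $K_\phi$ be the reproducing kernel of the space $\HH_\phi$ of entire functions in $L^2(e^{-\phi}dV)$, and put
$$B_\phi(z):=K_\phi(z,z)e^{-\phi(z)},\qquad\mu_\phi:=\pi^{-m}\det g.$$

\begin{thm}\label{liouville}
If $\phi\in\A_\Lambda$ and $B_\phi=\mu_\phi$ almost everywhere, then $\phi$ is the sum of a Hermitian form and a pluriharmonic function.
\end{thm}

The Hessian bounds cannot simply be omitted. The weight $|w_1|^2+|w_2e^{w_1}|^2$ on $\mathbb{C}^2$ is the pull-back of $|w|^2$ by an automorphism, so it has $B_\phi=\mu_\phi=\pi^{-2}|e^{w_1}|^2$.

On compact manifolds, the equation between the Bergman and Monge-Amp\`ere measures was studied by Berman \cite{Berman2}. He proved uniqueness modulo automorphisms using convexity along geodesics. On $\C$ two weights need not be at bounded distance, and we argue differently. We integrate the defect in H\"ormander's inequality over all kernel functions and obtain an exact identity for $B_\phi-\mu_\phi$ (Lemma \ref{defect}). This identity yields a Caccioppoli inequality for the Hessian, from which both (\ref{low}) and Theorem \ref{liouville} are deduced. Expressing the defect as a sum of squares is a known device; compare \cite{HS,Bo}.

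For a single weight, Theorem \ref{lower} shows that fast convergence forces smoothness.

\begin{cor}\label{inverse}
Let $\varphi_n=\varphi$ satisfy (\ref{H}) and let $0<\alpha\leq1$. If $n^{-m}B_n-\mu_n=O(n^{-\alpha})$ in $L^1_{loc}(U)$, then
$$\|\partial\db\varphi(\cdot+y)-\partial\db\varphi\|_{L^2(K)}=O(|y|^\alpha)\quad\text{as } y\to0$$
for every compact $K\subset U$. If $\alpha=1$, then $\varphi\in W^{3,2}_{loc}(U)$.
\end{cor}

\section{Bergman kernel estimates}

Unless stated otherwise, $C,c>0$ depend only on $m$ and $\Lambda$, and integrals are taken with respect to Lebesgue measure. We write $\BB_r=\BB(0,r)$, and fix $\chi\in\mathscr{C}^\infty_c(\BB_1)$ with $0\leq\chi\leq1$ and $\chi=1$ on $\BB_{1/2}$. Weights in $\A_\Lambda$ have bounded Laplacian, so they belong to $\mathscr{C}^1\cap W^{2,p}_{loc}$ for all $p<\infty$. The first two lemmas are of a standard kind (cf.\ \cite{Delin,Lindholm}).

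\begin{lem}\label{gauge}
Let $u$ be real and continuous, with bounded complex Hessian on $\BB(x,2r)$. There is a pluriharmonic function $h$ on $\BB(x,r)$ such that, for $z\in\BB(x,r)$,
$$r^{-1}|(u-h)(z)|+|\nabla(u-h)(z)|\leq C\int_{\BB(x,2r)}|\partial\db u(w)|\,|w-z|^{1-2m}dw.$$
\end{lem}

\begin{proof}
Take $x=0$ and $r=1$. The Newtonian potential $v$ of $1_{\BB_2}\Delta u$ obeys the required bound. The entries of $\partial\db(u-v)$ are harmonic on $\BB_2$. Pairing them with radial bump functions, we bound them and their derivatives on $\BB_{3/2}$ by constant multiples of $\|\partial\db u\|_{L^1(\BB_2)}$. The $\partial\db$-lemma on a ball gives a real $v'$ with $\partial\db v'=\partial\db(u-v)$ whose $\mathscr{C}^1(\BB_1)$ norm has the same bound. Put $h=u-v-v'$.
\end{proof}

We use Hilbert spaces $\HH\subset L^2(e^{-\phi})$ of two kinds, each with a \emph{good set} $\Omega$. The first is $\HH_\phi$ with $\phi\in\A_\Lambda$ and $\Omega=\C$. The second is $\pn$ with $\phi(w)=2n\varphi_n(x+w/\sqrt n)$ and $\Omega=\sqrt n(U-x)$. In the second case the complex Hessian is $g_n(x+w/\sqrt n)$ and the Bergman function is $n^{-m}B_n(x+w/\sqrt n)$.

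Let $\tau\in\mathscr{C}_c^\infty(\Omega)$ be real with $|\partial\db\tau|\leq1/(4\Lambda)$. Let $f_1$ be smooth and equal to some $f_0\in\HH$ off a compact subset of $\Omega$. Then there is $f_2\in\HH$ with
\begin{equation}\label{hor}
\|e^{-\tau}(f_1-f_2)\|\leq C\|e^{-\tau}\db f_1\|.
\end{equation}
For $\HH_\phi$ this is the $L^2$-estimate of H\"ormander and Demailly \cite{Hor,Dem} with weight $\phi+2\tau$. For $\pn$ we use the psh weight $2n\varphi_n^e(x+w/\sqrt n)+2\tau$, which is at most $\phi+2\tau$ with equality on $\Omega$. Since this weight is at most $2n\log^+|w|+O(1)$, the entire function $f_2-f_0$ lies in $\pn$.

As $\Lambda|w-z|^2-\phi(w)$ is psh on $\Omega$, every $f$ holomorphic on a ball $\BB(z,1/4)\subset\Omega$ satisfies
\begin{equation}\label{mean}
|f(z)|^2e^{-\phi(z)}\leq C\int_{\BB(z,1/4)}|f|^2e^{-\phi}.
\end{equation}

\begin{lem}\label{local}
Consider two spaces as above, with weights $\phi,\phi'$ and Bergman functions $B,B'$. Suppose that $\BB(z,r)$, $r\geq1$, lies in both good sets, and that $|\phi-\phi'-h|\leq\delta\leq1$ on this ball for some pluriharmonic $h$. Then
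$$|B(z)-B'(z)|\leq C(\delta+e^{-cr}).$$
\end{lem}

\begin{proof}
Let $K$ be the kernel of the first space and $f=K(\cdot,z)e^{-\phi(z)/2}$. Put $\tau(w)=-tr\chi(2(w-z)/r)$ and $N=\|e^\tau f\|$. For a small fixed $t>0$, (\ref{hor}) gives $f_2\in\HH$ with $\|e^{-\tau}(e^{2\tau}f-f_2)\|\leq N/2$. By (\ref{mean}),
$$N^2/2\leq|\langle f_2,f\rangle|=|f_2(z)|e^{-\phi(z)/2}\leq Ce^{-tr}\|e^{-\tau}f_2\|\leq Ce^{-tr}N.$$
Hence
\begin{equation}\label{tail}
\int_{|w-z|\geq r/2}|f|^2e^{-\phi}\leq Ce^{-2tr}.
\end{equation}
Write $h=\re\hat h$ with $\hat h$ holomorphic. Apply (\ref{hor}) in the second space, with $\tau=0$, to $\chi((w-z)/r)fe^{-\hat h/2}$. By (\ref{mean}) and (\ref{tail}), the resulting element has norm at most $e^{\delta/2}\sqrt{B(z)}+Ce^{-tr}$, and its weighted modulus at $z$ is at least $e^{-\delta/2}B(z)-Ce^{-tr}$. Since $B(z),B'(z)\leq C$, the extremal property of $B'$ gives
$$B(z)\leq\sqrt{B(z)B'(z)}+C(\delta+e^{-tr}).$$
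Now use $2\sqrt{BB'}\leq B+B'$ and interchange the two spaces.
\end{proof}

For $\phi\in\A_\Lambda$ consider the symmetric kernel $J(z,w):=|K_\phi(z,w)|^2e^{-\phi(z)-\phi(w)}$. There is $r_0\in(0,1)$, depending only on $m$ and $\Lambda$, such that
\begin{equation}\label{J}
J(z,w)\leq Ce^{-c|z-w|},\qquad J(z,w)\geq c\ \text{ for } |z-w|\leq r_0.
\end{equation}
The upper bound follows from (\ref{mean}) and (\ref{tail}). The bound $B_\phi\geq c$ is the usual consequence of H\"ormander's estimate with a logarithmic pole at $z$. It extends to $|z-w|\leq r_0$ by Lemma \ref{gauge} and Cauchy's estimates.

We define
$$L_\phi v(z):=\int J(z,w)\big(v(w)-v(z)\big)\,dw.$$
By (\ref{J}), $pK_\phi(\cdot,z)\in\HH_\phi$ for every holomorphic polynomial $p$. The reproducing property therefore gives
\begin{equation}\label{moments}
\int J(z,w)\,dw=B_\phi(z),\qquad L_\phi p=L_\phi\overline p=0.
\end{equation}
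If $v$ is real and bounded, $K_{\phi+tv}(\cdot,z)$ is obtained from $K_\phi(\cdot,z)$ by inverting the Toeplitz operator with symbol $e^{-tv}$. Differentiating in $t$, we get
\begin{equation}\label{var}
\frac d{dt}B_{\phi+tv}=L_{\phi+tv}\,v.
\end{equation}

\begin{lem}\label{upper}
Put $\Theta(w)=|w|^{1-2m}e^{-c|w|}$, where $c>0$ is small enough. For $\phi\in\A_\Lambda$ and every constant Hermitian matrix $H$ with $\Lambda^{-1}I\leq H\leq\Lambda I$,
$$|B_\phi(z)-\pi^{-m}\det H|\leq C\int|g(w)-H|\,\Theta(w-z)\,dw.$$
\end{lem}

\begin{proof}
Take $z=0$ and denote the integral by $T$. Let $\psi\in\A_{2\Lambda}$. We first note that if $h$ is pluriharmonic on $\BB_{2r}$, $r\geq1$, and $|h|\leq1$, then
\begin{equation}\label{ph}
|L_\psi(\chi(\cdot/r)h)(0)|\leq Ce^{-cr}.
\end{equation}
Indeed, the Taylor polynomial $p$ of $h$ of degree $\lfloor\gamma r\rfloor$ satisfies $|h-p|\leq C2^{-\gamma r}$ on $\BB_r$, and $|p(w)|\leq4(1+|w|/r)^{\gamma r}\leq4e^{\gamma|w|}$ on $\C$. Since $L_\psi p=0$, (\ref{ph}) follows from (\ref{J}) when $\gamma$ is small.

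Let $q=\sum H_{j\bar l}w_j\overline w_l$ and $u=\phi-q$. For $i\geq0$ put $r_i=2^i$ and $\chi_i=\chi(\cdot/r_i)$. Let $h_i$ be the function on $\BB_{4r_i}$ which Lemma \ref{gauge} associates with $u$, and put $v_i=\chi_i(u-h_i)$. That lemma gives $|\partial\db v_i|\leq C$ and $|L_\psi v_0(0)|\leq CT$. With the mean value property it also gives
$$\|u-h_{i+1}\|_{L^1(\BB_{4r_i})}+\sup_{\BB_{2r_i}}|h_{i+1}-h_i|\leq Cr_i^2\int_{\BB_{16r_i}}|g-H|.$$
In the identity
$$v_{i+1}-v_i=(\chi_{i+1}-\chi_i)(u-h_{i+1})-\chi_i(h_{i+1}-h_i)$$
we treat the first term by (\ref{J}) and the second by (\ref{ph}). This yields
$$|L_\psi(v_{i+1}-v_i)(0)|\leq Ce^{-cr_i}\int_{\BB_{16r_i}}|g-H|.$$
Summing, we get $|L_\psi v_i(0)|\leq CT$ for all $i$.

Put $\phi_t=q+tu$. There is a fixed $s_0>0$ such that $\phi_t+sv_i\in\A_{2\Lambda}$ whenever $0\leq t\leq t+s\leq1$ and $s\leq s_0$. On $\BB_{r_i/2}$ this weight differs from $\phi_{t+s}$ by a pluriharmonic function. By (\ref{var}) and Lemma \ref{local},
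$$|B_{\phi_{t+s}}(0)-B_{\phi_t}(0)|\leq CT+Ce^{-cr_i}.$$
Let $i\to\infty$ and pass from $t=0$ to $t=1$ in a bounded number of steps. Since $B_q=\pi^{-m}\det H$, the lemma follows.
\end{proof}

We record three elementary facts. First, let $\omega(z,r)$ be the root mean square deviation of $g$ from its mean on $\BB(z,r)$, and put $\omega(z)=\omega(z,1)$. Let $S'$ be the $(|y|+1)$-neighborhood of a measurable set $S$. For $r\in\{r_0,1\}$ and $p\in\{1,2\}$,
\begin{equation}\label{chain}
\|g(\cdot+y)-g\|_{L^p(S)}\leq C(1+|y|)\,\|\omega(\cdot,r)\|_{L^p(S')}.
\end{equation}
For $|y|\leq r/2$, compare $g(w)$ and $g(w+y)$ with the mean of $g$ on $\BB(z,r)$, and average over $z\in\BB(w,r/2)$. The general case follows by subdividing $y$.

Second, define $g^{j\bar l}$ by $\sum_lg^{j\bar l}g_{i\bar l}=\delta_{ij}$ and put $\Delta_g=\sum g^{j\bar l}\partial_j\partial_{\bar l}$. The cofactor matrix of a Hessian is divergence free:
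\begin{equation}\label{piola}
\sum_l\partial_{\bar l}(\mu_\phi g^{j\bar l})=0,\qquad\sum_j\partial_j(\mu_\phi g^{j\bar l})=0.
\end{equation}
By mollification, this holds in the sense of distributions for every $\phi\in\A_\Lambda$.

Third, let $\kappa_\lambda\geq0$ be a standard radial mollifier supported in $\BB_\lambda$. Then $\delta_0-\kappa_\lambda=\Delta\Psi_\lambda$ with $\Psi_\lambda$ supported in $\BB_\lambda$, and
\begin{equation}\label{moll}
\phi-\phi*\kappa_\lambda=\Psi_\lambda*\Delta\phi,\qquad\|\Psi_\lambda\|_{L^1}\leq C\lambda^2,\qquad\|\nabla\Psi_\lambda\|_{L^1}\leq C\lambda.
\end{equation}
By Plancherel's theorem, convolution with $\nabla^2\Psi_\lambda$ is bounded on $L^2$ uniformly in $\lambda$.

Finally we quote the Tian-Catlin-Zelditch expansion. We apply it to the $\lambda^2$-th power of the weight $\lambda^{-2}\phi(\lambda\,\cdot)$, twisted by the canonical bundle. See \cite{Lu,BBS} and \cite[\S\S4.1, 6.1]{MM} for the coefficients, the uniformity and the non-compact case.

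\begin{thm}\label{TCZ}
Let $\phi\in\A_\Lambda$ be smooth, let $\lambda^2$ be a positive integer, and assume that $|\nabla^ig|\leq C_i\lambda^{-i}$ for all $i\geq1$. Then for every $N\geq2$
$$B_\phi=\mu_\phi\Big(1+\frac12\Delta_g\log\mu_\phi+\sum_{k=2}^{N-1}b_k\Big)+O(\lambda^{-2N}),$$
with a constant depending only on $m,\Lambda,N$ and the $C_i$. Each $b_k$ is a universal polynomial without constant term in the curvature tensor of the K\"ahler metric $g$ and its covariant derivatives. In coordinates it is a finite sum of products of derivatives of $g$ of total order $2k$, with coefficients depending smoothly on $g$.
\end{thm}

\section{A lower bound for the error}

Fix $\phi\in\A_\Lambda$ and write $B=B_\phi$, $\mu=\mu_\phi$. For a $(0,1)$-form $\alpha=\sum\alpha_l\,d\overline w_l$ put $\alpha_j^\sharp=\sum_lg^{j\bar l}\alpha_l$ and $\langle\alpha,\alpha'\rangle_g=\sum_j\alpha^\sharp_j\overline{\alpha'_j}$. For smooth compactly supported $(0,1)$-forms $\beta$ we have the basic identity \cite[\S4.2]{Hor}
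\begin{equation}\label{basic}
Q(\beta):=\|\db\beta\|^2+\|\db^*\beta\|^2=\int\Big(\sum_{j,l}g_{j\bar l}\beta_j\overline\beta_l+\sum_j|\db\beta_j|^2\Big)e^{-\phi}.
\end{equation}
It extends from smooth weights to $\A_\Lambda$ by mollification.

Let $k_z=K_\phi(\cdot,z)/\sqrt{K_\phi(z,z)}$, so that $|k_z|^2e^{-\phi}=J(z,\cdot)/B(z)$. For a bounded $\db$-closed $(0,1)$-form $\alpha$, let $S_z\alpha$ be the solution of $\db v=k_z\alpha$ of least norm in $L^2(e^{-\phi})$. On such forms we define the Hermitian form
$$D_z(\alpha,\alpha'):=\int\langle\alpha,\alpha'\rangle_g\,|k_z|^2e^{-\phi}-\langle S_z\alpha,S_z\alpha'\rangle,$$
and we put $D(z):=\sum_jD_z(d\overline w_j,d\overline w_j)$.

\begin{lem}\label{defect}
The form $D_z$ is nonnegative and has the following properties.
\begin{itemize}
\item[(1)] $\omega(z,r_0)^2\leq CD(z)$.
\item[(2)] $D_z(\db\phi_j,\cdot)=0$ for every $j$, where $\phi_j=\partial\phi/\partial w_j$.
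\item[(3)] If $f$ is continuous and compactly supported and $\db f$ is bounded, then
\begin{equation}\label{identity}
\int B(z)\,D_z(\db f,d\overline w_j)\,dz=\int(B-\mu)\,(\db f)^\sharp_j.
\end{equation}
\item[(4)] The moments $\sigma^{j\bar l}(z):=\int J(z,w)(w_j-z_j)\overline{(w_l-z_l)}\,dw$ satisfy, for almost every $z$,
$$|\sigma^{j\bar l}(z)-\mu(z)g^{j\bar l}(z)|\leq C\int|g(w)-g(z)|\,\Theta(w-z)\,dw.$$
\end{itemize}
\end{lem}

\begin{proof}
H\"ormander's duality argument \cite[\S4.4]{Hor} gives
$$\|S_z\alpha\|^2\leq\sup_\beta\big(2\re\langle k_z\alpha,\beta\rangle-Q(\beta)\big),$$
the supremum being over smooth compactly supported $\beta$. Inserting (\ref{basic}) and completing the square, we obtain
\begin{equation}\label{squares}
D_z(\alpha,\alpha)\geq\inf_\beta\sum_j\int\big(\Lambda^{-1}|k_z\alpha_j^\sharp-\beta_j|^2+|\db\beta_j|^2\big)e^{-\phi}\geq0.
\end{equation}

(1) On $\BB=\BB(z,r_0)$ we have $|k_z|^2e^{-\phi}\geq c$. Moreover, the $L^2(\BB)$-distance from $\beta_j/k_z$ to the holomorphic functions is at most $C\|\db(\beta_j/k_z)\|_{L^2(\BB)}$. Apply (\ref{squares}) with $\alpha=d\overline w_l$ for each $l$. We find a holomorphic matrix function $X$ within distance $C\sqrt{D(z)}$ of $(g^{j\bar l})$ in $L^2(\BB)$.

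The matrix $(g^{j\bar l})$ is Hermitian, so $\|X-X^*\|_{L^2(\BB)}\leq C\sqrt{D(z)}$. The entries of $X-X(z)$ are orthogonal to all antiholomorphic functions on $\BB$. Hence $\|X-X(z)\|_{L^2(\BB)}\leq C\sqrt{D(z)}$, and $(g^{j\bar l})$ is within $C\sqrt{D(z)}$ of a constant. This proves (1), since inversion is bi-Lipschitz on the set of matrices between $\Lambda^{-1}I$ and $\Lambda I$.

(2) For $\alpha=\db\phi_j$ we have $\alpha^\sharp_i=\delta_{ij}$ and $\langle\alpha,\alpha\rangle_g=g_{j\bar j}$. Take $\beta=\chi(\cdot/r)k_z\,d\overline w_j$ in
$$|\langle k_z\alpha,\beta\rangle|=|\langle S_z\alpha,\db^*\beta\rangle|\leq\|S_z\alpha\|\,Q(\beta)^{1/2}.$$
As $r\to\infty$, both the left side and $Q(\beta)$ tend to $\int g_{j\bar j}|k_z|^2e^{-\phi}$. Thus $D_z(\alpha,\alpha)\leq0$, and (2) follows from the Cauchy-Schwarz inequality for $D_z$.

(3) The function $\overline{(w_j-z_j)}k_z$ is orthogonal to every $K_\phi(\cdot,y)$, because $(w_j-z_j)K_\phi(\cdot,y)$ belongs to $\HH_\phi$ and vanishes at $z$. These kernels span a dense subspace of $\HH_\phi$, so
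\begin{equation}\label{minimal}
S_z(d\overline w_j)=\overline{(w_j-z_j)}\,k_z.
\end{equation}
Since $S_z\db f-fk_z\in\HH_\phi$, it follows that
$$B(z)D_z(\db f,d\overline w_j)=\int J(z,w)\big[(\db f)_j^\sharp(w)-f(w)(w_j-z_j)\big]\,dw.$$
Integrate in $z$. By the symmetry of $J$ and (\ref{moments}), the result is $\int B\,(\db f)_j^\sharp$. On the other hand, $\int\mu\,(\db f)_j^\sharp=0$ by (\ref{piola}).

(4) By (\ref{minimal}),
$$\sigma^{j\bar l}(z)=\int J(z,w)g^{j\bar l}(w)\,dw-B(z)D_z(d\overline w_l,d\overline w_j).$$
The form $d\overline w_l-\sum_ig^{i\bar l}(z)\db\phi_i$ has coefficients $O(|g-g(z)|)$. So (2) and (\ref{J}) give
$$D(z)\leq C\int|g(w)-g(z)|^2e^{-c|w-z|}dw.$$
As $g$ is bounded, $|\sigma^{j\bar l}(z)-B(z)g^{j\bar l}(z)|$ satisfies the asserted estimate. Lemma \ref{upper} with $H=g(z)$ allows us to replace $B(z)$ by $\mu(z)$.
\end{proof}

\begin{prop}\label{cacc}
Let $\phi\in\A_\Lambda$. For all $x\in\C$, $R\geq1$ and every constant Hermitian matrix $H$,
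$$\int_{\BB(x,R)}\omega^2\leq C\int_{\BB(x,2R)}|B-\mu|+\frac C{R^2}\Big(1+\int_{\BB(x,2R)}|g-H|^2\Big).$$
\end{prop}

\begin{proof}
We may take $x=0$ and, since $\omega\leq C$, assume that $R$ is large. Put
$$T_1=\int_{\BB_{2R}}|B-\mu|,\qquad T_2=\int_{\BB_{2R}}|g-H|^2,\qquad\Phi(r)=\int_{\BB_r}D.$$
We claim that whenever $R\leq r<r+s\leq2R$ and $s\geq1$,
\begin{equation}\label{step}
\Phi(r)\leq\tfrac12\Phi(r+s)+CT_1+Cs^{-2}T_2+CR^{2m}e^{-cs}.
\end{equation}

Choose a smooth $\eta$ with $0\leq\eta\leq1$, equal to $1$ on $\BB_r$, supported in $\BB_{r+s/4}$, and with $|\nabla^i\eta|\leq Cs^{-i}$ for $i=1,2$. Let $\delta\in(0,1/4)$ be a constant to be fixed below. Put $\tilde\phi=\phi*\kappa_{\delta s}$ and $u=\phi-\tilde\phi$, and let $\tilde g$ be the complex Hessian of $\tilde\phi$. By (\ref{moll}), $|\nabla u|\leq C\delta s$. We use (\ref{identity}) with the functions $f_j=\eta u_j$, where $u_j=\partial u/\partial w_j$. They satisfy $|\db f_j|\leq C$.

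For fixed $z$ write
$$\db f_j=\eta(z)\,\db\phi_j-\eta(z)\,(\db\tilde\phi_j)(z)+(u_j\db\eta)(z)+\gamma_{j,z},$$
where the second and third terms are forms with constant coefficients. The remainder is bounded and $\db$-closed, and equals
\begin{align*}
\gamma_{j,z}(w)={}&\big(\eta(w)-\eta(z)\big)\db u_j(w)-\eta(z)\big(\db\tilde\phi_j(w)-\db\tilde\phi_j(z)\big)\\
&+(u_j\db\eta)(w)-(u_j\db\eta)(z).
\end{align*}
Apply $D_z(\cdot,d\overline w_j)$ to the four terms and sum over $j$. The first contributes nothing, by Lemma \ref{defect}(2). The second contributes
$$-\eta(z)\sum_{j,l}\tilde g_{j\bar l}(z)D_z(d\overline w_l,d\overline w_j)\leq-\Lambda^{-1}\eta(z)D(z).$$
The third contributes at most $C\delta D(z)$ in modulus, and nothing when $z\notin\BB_{r+s}$. By the Cauchy-Schwarz inequality, the fourth contributes at most $C\sqrt{D(z)\Gamma(z)}$ in modulus, where
$$\Gamma(z)=\sum_j\int|\gamma_{j,z}(w)|^2e^{-c|w-z|}dw.$$
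Since $c\leq B\leq C$, the identity (\ref{identity}) gives
\begin{equation}\label{step0}
\Phi(r)\leq C\delta\,\Phi(r+s)+CT_1+C\int\sqrt{D\Gamma},
\end{equation}
with $C$ independent of $\delta$.

For $z\notin\BB_{r+s/2}$ the form $\gamma_{j,z}=\db f_j$ is supported in $\BB_{r+s/4}$. As $D\leq C$, these $z$ contribute at most $CR^{2m}e^{-cs}$ to the last integral. On $\BB_{r+s/2}$ we use $\sqrt{D\Gamma}\leq\delta D+\Gamma/\delta$. Pairs with $|w-z|>s/8$ contribute at most $CR^{2m}e^{-cs}$ to $\int_{\BB_{r+s/2}}\Gamma$. For the other pairs we estimate the differences in $\gamma_{j,z}$ by integrating gradients along the segment $[z,w]$. This gives
$$\int_{\BB_{r+s/2}}\Gamma\leq C\int_{\BB_{r+3s/4}}\big(s^{-2}|\nabla^2u|^2+s^{-4}|\nabla u|^2+|\nabla\tilde g|^2\big)+CR^{2m}e^{-cs}.$$
On $\BB_{r+3s/4}$ we have
$$\nabla u=\nabla\Psi_{\delta s}*\big(4\tr(g-H)1_{\BB_{2R}}\big),\qquad\nabla\tilde g=\nabla\kappa_{\delta s}*\big((g-H)1_{\BB_{2R}}\big).$$
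By (\ref{moll}) and the remark following it, the integral over $\BB_{r+3s/4}$ is at most $C\delta^{-2}s^{-2}T_2$. Fixing $\delta$ small enough in (\ref{step0}) proves (\ref{step}).

We now iterate. Put $\theta=2^{-1/(4m+4)}$ and $s_i=\frac12(1-\theta)\theta^iR$. Start from $r=3R/2$ and apply (\ref{step}) with $s_0,s_1,\dots$, stopping at the first $i$ with $s_i<\sqrt R$. At that point $2^{-i}\leq CR^{-2m-2}$, while $\Phi(2R)\leq CR^{2m}$. Since $\sum_i2^{-i}\theta^{-2i}<\infty$, we obtain
$$\Phi(3R/2)\leq CT_1+CR^{-2}(1+T_2).$$
Finally, $\omega(z)^2\leq C\iint_{\BB(z,1)^2}|g(w)-g(w')|^2\,dw\,dw'$. Hence (\ref{chain}) with radius $r_0$ and Lemma \ref{defect}(1) give $\int_{\BB_R}\omega^2\leq C\Phi(3R/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By a finite covering, we may replace $K$ by a ball $\BB(x,r)$ with $\BB(x,16r)\subset V$. Lemma \ref{gauge} gives a pluriharmonic $h_n$ such that $2\varphi_n-h_n$ is bounded in $\mathscr{C}^1(\BB(x,8r))$ uniformly in $n$. Let $\zeta$ be a cut-off function supported in this ball and equal to $1$ on $\BB(x,6r)$. Let $\vartheta$ be a smooth psh function which vanishes on $\BB(x,4r)$, and whose complex Hessian is bounded on $\C$ and uniformly positive off $\BB(x,5r)$.

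For a large constant $M$, the weight
$$\phi(w)=n\big[\zeta\,(2\varphi_n-h_n)+M\vartheta\big](x+w/\sqrt n)$$
belongs to a class $\A_{\Lambda'}$ independent of $n$. Put $R=r\sqrt n$. On $\BB_{4R}$ the complex Hessian of $\phi$ is $g_n(x+w/\sqrt n)$. By Lemma \ref{local},
$$B_\phi(w)=n^{-m}B_n(x+w/\sqrt n)+O(e^{-cR})\quad\text{on }\BB_{2R}.$$
Dividing the inequality of Proposition \ref{cacc}, with $H=0$, by $n^m$ gives (\ref{low}).

Next, Lemma \ref{upper} with $H=g(z)$ and (\ref{chain}) give
$$\int_{\BB_R}|B_\phi-\mu_\phi|\leq C\int\Theta(y)\,\|g(\cdot+y)-g\|_{L^1(\BB_R)}\,dy\leq C\int_{\BB_{3R}}\omega+Ce^{-cR},$$
which yields (\ref{up}). The last assertion follows from the two inequalities and the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{inverse}]
By (\ref{low}), $\omega_n=O(n^{-\alpha/2})$ in $L^2_{loc}(U)$. Apply the rescaled form of (\ref{chain}) with $n=\lfloor|y|^{-2}\rfloor$. If $\alpha=1$, the resulting estimate means that $\partial\db\varphi\in W^{1,2}_{loc}(U)$, and elliptic regularity gives $\varphi\in W^{3,2}_{loc}(U)$.
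\end{proof}

\begin{example}\label{ex}
The weight $\varphi=|z|^2/2$ equals $\varphi^e$ on $\BB_1$. If $v\in\mathscr{C}^\infty_c(\BB_1)$ has small complex Hessian, then $\varphi^e+v$ is psh. Hence $\varphi+v$ satisfies (\ref{H}) on $U=\BB_{1/2}$. By Lemma \ref{local}, its Bergman function on compact subsets of $U$ may be computed with entire functions, up to an error $O(e^{-c\sqrt n})$. Take first
$$\varphi_n=\tfrac12|z|^2+a\,k^{-2}\chi(z)\cos(k\re z_1),$$
with $a>0$ small. The sizes below are measured in $L^1$ on a fixed ball relatively compact in $U$.
\begin{itemize}
\item[(1)] For $a$ fixed and $k=\sqrt n$, the third derivatives are $O(\sqrt n)$ and $\omega_n\asymp1$. So (\ref{tian}) fails, even in $L^1_{loc}$.
\item[(2)] For $a$ fixed and $k=n^{1/4}$, we have $\omega_n\asymp n^{-1/4}$, while the error is $O(n^{-1/2})$ by Theorem \ref{TCZ}. So the exponent $2$ in (\ref{low}) cannot be lowered.
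\item[(3)] For $a=n^{-1/2}$ and $k=n$, Lemma \ref{local} gives $n^{-m}B_n=\pi^{-m}+O(a/n)$. The error is of order $a$, and $\omega_n\leq Ca$ pointwise. So the exponent $1$ in (\ref{up}) cannot be raised.
\end{itemize}
Next take $\varphi_n=\frac12|z|^2+\frac12\chi(z)(|z_1+az_1^2|^2-|z_1|^2)$ with $a$ small and fixed. Then $\omega_n^2\asymp1/n$. The K\"ahler metric is flat on $U$, so the error is $O(n^{-N})$ for every $N$. Hence the term $C/n$ in (\ref{low}) cannot be replaced by $o(1/n)$.
\end{example}

\section{Rigidity and uniform asymptotics}

We need the Liouville theorem for the complex Monge-Amp\`ere equation. It is due to Riebesehl and Schulz \cite{RS} for smooth solutions. The argument for weak solutions is that of Wang \cite{Wang}.

\begin{lem}\label{MA}
If $\phi\in\A_\Lambda$ and $\det g$ is constant, then $g$ is constant.
\end{lem}

\begin{proof}
Almost everywhere,
$$\inf\{\tr(Pg):\ \det P=1,\ \Lambda^{-2}I\leq P\leq\Lambda^2I\}=m(\det g)^{1/m}.$$
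This is a uniformly elliptic concave equation for $\phi$ with constant right side. Since $\phi\in W^{2,p}_{loc}$ for all finite $p$, it holds in the viscosity sense. By Lemma \ref{gauge}, after subtracting a pluriharmonic function we have $|\phi|\leq Cr^2$ on $\BB_r$. The Evans-Krylov theorem \cite[Theorem 6.6]{CC} bounds the $\mathscr{C}^\alpha$ seminorm of $g$ on $\BB_{r/2}$ by $Cr^{-\alpha}$, for some fixed $\alpha>0$. Let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{liouville}]
Suppose that $g$ is not constant. In this proof constants may depend on $\phi$, and $R$ is large. Put
$$E=E(R):=\sup\{\omega(x,r):\ x\in\C,\ r\geq R\}.$$
The function $r^{2m}\omega(0,r)^2$ is nondecreasing and eventually positive, so
\begin{equation}\label{Ebound}
cR^{-m}\leq E\leq C.
\end{equation}
We use the translation invariant norm given by $\|v\|_R^2=\sup_xR^{-2m}\int_{\BB(x,R)}|v|^2$. Apply Proposition \ref{cacc} with $H$ the mean of $g$ on $\BB(x,2R)$. Since $B_\phi=\mu_\phi$, it gives, together with (\ref{Ebound}), the bound $\|\omega\|_R\leq CE/R$. Using (\ref{chain}) for $|y|\leq1$ and then the triangle inequality, we get
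\begin{equation}\label{trans}
\|g(\cdot+y)-g\|_R\leq C(1+|y|)E/R\qquad(y\in\C).
\end{equation}
Let $\lambda^2=\lfloor R^{4/5}\rfloor$ and $\tilde\phi=\phi*\kappa_\lambda$, with Hessian $\tilde g$ and density $\tilde\mu=\mu_{\tilde\phi}$. For $i\geq1$ we then have
\begin{equation}\label{smooth}
\|g-\tilde g\|_R\leq\frac{C\lambda E}R,\qquad\|\nabla^i\tilde g\|_R\leq\frac{C_i\lambda^{1-i}E}R,\qquad|\nabla^i\tilde g|\leq C_i\lambda^{-i}.
\end{equation}

\smallskip
\noindent\textbf{Step 1: the metric $\tilde g$ is almost scalar flat.} Fix a real $\eta\in\mathscr{C}_c^\infty(\BB_M)$, $M\geq1$, and put $\eta_R(w)=\eta((w-x)/R)$. We claim that, uniformly in $x$,
\begin{equation}\label{scalar}
R^{2-2m}\Big|\int\eta_R\,\tilde\mu\,\Delta_{\tilde g}\log\tilde\mu\Big|\leq C_\eta R^{-1/5}E.
\end{equation}
The function $u=\phi-\tilde\phi$ is bounded by $C\lambda^2$. Put $\phi_t=\tilde\phi+tu\in\A_\Lambda$ for $0\leq t\leq1$, and mark the associated objects with an index $t$. By (\ref{var}), the derivative of $B_t-\mu_t$ in $t$ is $L_tu-\mu_t\Delta_{g_t}u$. Both operators annihilate constants. Both are symmetric, the second by (\ref{piola}). Since $B_1=\mu_1$, for every constant $u_0$ we get
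\begin{equation}\label{homotopy}
\int\eta_R\,(\tilde\mu-B_{\tilde\phi})=\int_0^1\!\!\int(u-u_0)\big(L_t\eta_R-\mu_t\Delta_{g_t}\eta_R\big)\,dw\,dt.
\end{equation}
Taylor's formula, (\ref{J}) and (\ref{moments}) give
$$L_t\eta_R=\sum_{j,l}\sigma_t^{j\bar l}\,(\eta_R)_{j\bar l}+O(R^{-3}).$$
Estimate (\ref{trans}) also holds for $g_t$. Hence Lemma \ref{defect}(4) and Minkowski's inequality give $\|\sigma_t^{j\bar l}-\mu_tg_t^{j\bar l}\|_R\leq C/R$, and therefore
$$\|L_t\eta_R-\mu_t\Delta_{g_t}\eta_R\|_R\leq C_\eta R^{-3}.$$
Let $u_0$ be $\int\Psi_\lambda$ times the mean of $\Delta\phi$ on $\BB(x,3MR)$. By (\ref{moll}),
$$\|u-u_0\|_{L^2(\BB(x,2MR))}\leq C_\eta R^m\lambda^2E.$$
The complement of $\BB(x,2MR)$ contributes $O(e^{-cR})$ to (\ref{homotopy}). In view of (\ref{Ebound}), we obtain
\begin{equation}\label{weak}
\Big|\int\eta_R\,(B_{\tilde\phi}-\tilde\mu)\Big|\leq C_\eta R^{2m-3}\lambda^2E\leq C_\eta R^{2m-2}R^{-1/5}E.
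\end{equation}

Now apply Theorem \ref{TCZ} to $\tilde\phi$, with $N$ so large that $\lambda^{-2N}\leq R^{-m-3}$. In each product occurring in $b_k$, estimate one factor in the norm $\|\cdot\|_R$ and the others pointwise, using (\ref{smooth}). For $2\leq k<N$ this gives
$$\|b_k\|_R\leq C\lambda^{-3}E/R\leq CR^{-2}R^{-1/5}E.$$
The remainder in Theorem \ref{TCZ} satisfies the same bound, by (\ref{Ebound}). Together with (\ref{weak}), this proves (\ref{scalar}).

Put $G(w)=\tilde g(x+Rw)$ and $F=\log\det G$. Integrating by parts with (\ref{piola}), we rewrite (\ref{scalar}) as
\begin{equation}\label{div}
\Big|\int\det G\,\sum_{j,l}G^{j\bar l}F_j\,\eta_{\bar l}\Big|\leq C_\eta R^{-1/5}E.
\end{equation}

\smallskip
\noindent\textbf{Step 2: $E(R)\to0$.} Let $x_i\in\C$ and $R_i\to\infty$ be arbitrary, and let $G_i$ be the corresponding matrix functions. By (\ref{smooth}), they are bounded in $W^{1,2}_{loc}$, and $g(x_i+R_i\,\cdot)-G_i\to0$ in $L^2_{loc}$. Along a subsequence, $G_i\to G_\infty$ weakly in $W^{1,2}_{loc}$ and strongly in $L^2_{loc}$. The limit defines a closed $(1,1)$-form, so it is the complex Hessian of a weight in $\A_\Lambda$.

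Pass to the limit in (\ref{div}) and take real parts. The bounded function $\log\det G_\infty\in W^{1,2}_{loc}$ is then a weak solution on $\C$ of a uniformly elliptic equation in divergence form. By the De Giorgi-Nash-Moser theorem \cite[Theorem 8.22]{GT} it is constant. By Lemma \ref{MA}, $G_\infty$ is constant. (He and Zeng \cite{HZ} use the same two steps for weak metrics of constant scalar curvature.) Thus $\omega(x_i,R_i)\to0$ along the subsequence, and consequently $E(R)\to0$.

\smallskip
\noindent\textbf{Step 3: linearization.} We finish by a scaling argument in the manner of Simon \cite{Simon}. As $E$ is nonincreasing, we can choose $x_i$ and $R_i\to\infty$ with $\omega(x_i,R_i)\geq E_i/2$, where $E_i=E(R_i)$. Let $H_i$ be the mean of $g$ on $\BB(x_i,R_i)$ and put $Y_i=(G_i-H_i)/E_i$. By (\ref{smooth}), the $Y_i$ are bounded in $W^{1,2}_{loc}$, and
$$Y_i-\frac{g(x_i+R_i\,\cdot)-H_i}{E_i}\to0\quad\text{in } L^2_{loc}.$$
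Along a subsequence, $H_i\to H$, and $Y_i\to Y$ weakly in $W^{1,2}_{loc}$ and strongly in $L^2_{loc}$. The root mean square oscillation of $Y$ is at least $1/2$ on $\BB_1$, and at most $1$ on every $\BB_r$ with $r\geq1$.

Since $E_i\to0$, we have $G_i\to H$ boundedly and in $L^2_{loc}$. Moreover $E_i^{-1}\nabla\log\det G_i=\tr(G_i^{-1}\nabla Y_i)$. Dividing (\ref{div}) by $E_i$ and passing to the limit, we find that $v=\tr(H^{-1}Y)$ satisfies $\Delta_Hv=0$. A solution of this constant coefficient equation whose mean oscillation on $\BB_r$ stays bounded as $r\to\infty$ is constant. So $v$ is constant.

The matrix $Y$ defines a closed $(1,1)$-form, and hence $\Delta_HY_{j\bar l}=v_{j\bar l}=0$. For the same reason as before, $Y$ is constant. This contradicts the lower bound for its oscillation on $\BB_1$. Hence $g$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Each locally uniform statement may be tested along an arbitrary subsequence of degrees and points $z_n\to z_0\in U$, and we may pass to further subsequences. Put $\phi_n(w)=2n\varphi_n(z_n+w/\sqrt n)$. We may assume that the complex Hessians of $\phi_n$ converge weakly on every ball. The limit is closed, so it is the complex Hessian of some $\phi\in\A_\Lambda$.

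Apply Lemma \ref{gauge} to $\phi_n-\phi$ and use the Arzel\`a-Ascoli theorem. Every limit obtained in this way is pluriharmonic. Hence for each $r$ there are pluriharmonic functions $h_n$ with $\phi_n-h_n\to\phi$ uniformly on $\BB_r$. By Lemma \ref{local}, and by the continuity of the Monge-Amp\`ere operator under uniform limits \cite{BT},
\begin{align}
n^{-m}B_n(z_n+\cdot/\sqrt n)&\to B_\phi\quad\text{locally uniformly},\label{l1}\\
\mu_n(z_n+\cdot/\sqrt n)&\to\mu_\phi\quad\text{weakly}.\label{l2}
\end{align}

Assume (\ref{tian}). By (\ref{l1}), the functions in (\ref{l2}) converge locally uniformly to $B_\phi$. Thus $B_\phi=\mu_\phi$ almost everywhere. By Theorem \ref{liouville} the Hessian of $\phi$ is constant. So $B_\phi$ is constant, and (\ref{osc}) follows.

Conversely, assume (\ref{osc}). Along a subsequence, the functions in (\ref{l2}) converge locally uniformly to a constant, which must equal $\mu_\phi$. By Lemma \ref{MA}, the Hessian of $\phi$ is a constant matrix $H$. Hence $B_\phi=\mu_\phi$, and (\ref{l1}) gives (\ref{tian}).

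In this situation $g_n(z_n+\cdot/\sqrt n)\to H$ weakly, while the determinants converge to $\det H$ locally uniformly. For matrices between $\Lambda^{-1}I$ and $\Lambda I$, strict concavity of $\log\det$ gives
$$c|G-H|^2\leq\tr\big(H^{-1}(G-H)\big)+\log\det H-\log\det G.$$
So the Hessians converge in $L^2_{loc}$. Thus $\omega_n(z_n)\to0$ and $g_n^\circ(z_n)\to H$.

Finally we polarize, as in \cite{Bay}. We may take $\phi=\sum H_{j\bar l}w_j\overline w_l$, and write $h_n=\re\hat h_n$ with $\hat h_n$ holomorphic. The functions
$$n^{-m}K_n\Big(z_n+\frac w{\sqrt n},z_n+\frac{w'}{\sqrt n}\Big)\exp\Big(-\tfrac12\hat h_n(w)-\tfrac12\overline{\hat h_n(w')}\Big)$$
are holomorphic in $(w,\overline{w'})$ and uniformly bounded on $\BB_r\times\BB_r$. On the diagonal they converge to $\pi^{-m}\det H\,e^{\phi(w)}$. By Montel's theorem and the uniqueness of polarization, they converge locally uniformly to $\pi^{-m}\det H\exp(\sum H_{j\bar l}w_j\overline{w'_l})$. Since $r$ is arbitrary, (\ref{gauss}) follows.
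\end{proof}

\end{document}
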